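\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\mv}{{\bf m}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\E}{E}
\let\P\relax
\DeclareMathOperator{\P}{P}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Optimal Sublinear Time Clustering for High Dimensional Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much time is needed to cluster $n$ points drawn from a $c$-separable mixture of two arbitrary Gaussians in $\R^p$. Kushnir, Jalali and Saniee obtained expected time $o(\ln p)\,O(np)$ for moderate target errors. We show that the optimal running time for clustering error $e$ is
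\[
\Theta\Big(n+p+\Big(\frac{n}{c^2}+\frac1{c^4}\Big)\ln\frac1{e+1/n}\Big),
\]
whenever $c$ exceeds the information-theoretic threshold by a constant factor. For fixed $c$ and $e>0$ this is $\Theta(n+p)$, although the input has $np$ entries. Neither sparsity nor incoherence of the means is assumed, and the covariances are unknown. The lower bound holds for all algorithms that read entries adaptively. When $nc^2\to\infty$ and the term $n/c^2$ dominates, we also find the leading constant in the number of entries that must be read. The algorithm applies to any fixed number of sub-Gaussian components, and the $O(n+p)$ bound extends to components with finite second moments.
\end{abstract}

\section{Introduction}

Suppose that $X_1,\dots,X_n\in\R^p$ are drawn independently from a mixture of $k$ Gaussians $\Nc(\mv_a,\Sigma_a)$ with unknown parameters, and are stored as the rows of a matrix. We wish to decide which component produced each point, up to a renaming of the components, making mistakes on at most a fraction $e$ of the points. With $\sigma^2=\max_a\lambda_{\max}(\Sigma_a)$, call the mixture \emph{$c$-separable} if
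\begin{equation}\label{eq:sep}
\|\mv_a-\mv_b\|\ge 2c\sigma\sqrt p\qquad\text{for all }a\ne b.
\end{equation}
Our subject is the running time of this task. It will be expressed through
\begin{equation}\label{eq:LI}
L=\ln\frac1{e+1/n},\qquad I=\min\{c^2,\,nc^4\}.
\end{equation}

Table~\ref{tab:rel} lists related methods. A long line of work, beginning with \cite{Das,DS,VW}, reduced the separation that is required. For two components this question is settled: the condition $pI\gtrsim L$ is sufficient and necessary in the spherical case \cite{GV,Nda}. Kushnir, Jalali and Saniee \cite{KJS} turned to the running time. They draw random directions until the two projected clouds have separability $\gamma=Q^{-1}(e)$, where $Q$ is the Gaussian tail function. Each trial costs $O(np)$, and for spherical clouds their bound on the expected number of trials tends to $1/(2Q(\gamma/c))$. This is $o(\ln p)$ for $\gamma/c$ up to about $\sqrt{\ln\ln p}$, and it grows exponentially in $\gamma^2/c^2$. (Their definition of $c$ differs from \eqref{eq:sep} by a factor of at most two when $k=2$.) Later, Diakonikolas et al.\ \cite{DKKLT} achieved almost linear time at nearly optimal separation when $n\gtrsim p$. All these algorithms read the whole matrix.

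\begin{table}[t]\footnotesize\centering
\begin{tabular}{|p{15mm}|p{31mm}|p{30mm}|p{40mm}|p{36mm}|}\hline
Reference & Method & Mixture class & Running time & Condition\\\hline
\cite{DS} & Two-round EM & Spherical & $O(np)$ & $c\gtrsim p^{-1/4}$, up to logarithms\\\hline
\cite{KJS} & Random directions & Two Gaussians & Expected $o(\ln p)\,O(np)$ & $Q^{-1}(e)\lesssim c\sqrt{\ln\ln p}$\\\hline
\cite{GV} & Semidefinite program & Sub-Gaussian & Polynomial & $pI\gtrsim L$, and a debiasing condition\\\hline
\cite{Nda} & Spectral and Lloyd & Two, symmetric and spherical & One eigenvector and $O(\ln n)$ passes over the data & $pI\gtrsim L$\\\hline
\cite{DKKLT} & List decoding & Bounded covariance & $O(n^{1+\epsilon}p)$ & $c^2p\gtrsim1$, $n\gtrsim p$, fixed $e$\\\hline
This paper & Adaptive choice of coordinates & Sub-Gaussian & $O(n+p+nL/I)$, optimal & $pI\gtrsim L$\\\hline
\end{tabular}
\caption{Related clustering methods, for a fixed number of components with weights bounded below.}\label{tab:rel}
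\end{table}

Three works on partially observed data are close to ours. Clarkson, Hazan and Woodruff \cite{CHW} train linear classifiers in sublinear time, from labelled points. Graf, Thuot and Verzelen \cite{GTV} cluster items into two groups by searching for one discriminating feature with bandit methods. In their model an entry can be resampled with fresh noise as often as desired, and their upper and lower bounds differ by at least polylogarithmic factors. Here each entry is a single fixed number, so in general many weak coordinates must be combined. Even \cite{Even} studies Gaussian mixtures whose entries are observed at random. His minimax upper bound requires a bound on the coordinates of the means, since random sampling misses a concentrated signal.

We show that error $e$ can be reached in time $O(n+p+nL/I)$ throughout the range $pI\gtrsim L$, for arbitrary means, and that no algorithm is faster. For fixed $c$, the regime of \cite{KJS} takes time $O(p+n\ln\ln p)$. A fixed error takes time $\Theta(n+p)$, and recovering every label takes time $\Theta(p+n\ln n)$. In the last case, if $p=o(n\ln n)$, the number of entries that must be read is $(1+o(1))\,n\ln n/(2c^2)$. To our knowledge, no earlier algorithm for this model runs in time $o(np)$ for arbitrary means.

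The algorithm rests on a dichotomy. Let $\mu=\mv_a-\mv_b$. A random set of $d$ coordinates carries about $(d/p)\|\mu\|^2$ of the squared norm of $\mu$, unless a single coordinate already carries a constant fraction of that amount. When $c^2d$ is large, such a coordinate stands above the noise by a large constant factor. This factor can be far below the $\sqrt{\ln p}$ needed to spot it from a few points. Nevertheless, we show that an elimination tournament finds a comparable coordinate with $O(1)$ reads per column on average, without labels and without knowing $\sigma$. After this step the other columns are never read again.

Our constants depend on the smallest weight and on the failure probability, and we do not optimize this dependence. For growing $k$, or with outliers, \cite{DKKLT} gives guarantees that we do not. The bounds are worst case over the covariances allowed by \eqref{eq:sep}. In particular, for $k\ge3$ all separations are measured against the largest variance.

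Section~\ref{sec:back} fixes the model and Section~\ref{sec:main} states the main results. Section~\ref{sec:gen} treats distributions with finite second moments, and Section~\ref{sec:alg} describes the algorithm. Sample complexity and the proofs are in the appendices.

\section{Background}\label{sec:back}

Write $X_i=\mv_{z_i}+\xi_i$, where the pairs $(z_i,\xi_i)$ are i.i.d., $k\ge2$, and $\P(z_i=a)\ge w$ for $a=1,\dots,k$. The upper bounds use Gaussianity only through the sub-Gaussian condition
\begin{equation}\label{eq:subg}
\E[\exp\langle u,\xi_i\rangle\mid z_i]\le\exp(\sigma^2\|u\|^2/2),\qquad u\in\R^p,
\end{equation}
where $\sigma>0$. Unless stated otherwise we assume \eqref{eq:sep} and \eqref{eq:subg}. A \emph{mean difference} is a vector $\mu=\mv_a-\mv_b$ with $a\ne b$, and $\mu_S$ is its restriction to a set $S$ of coordinates. The \emph{separability} of an orthogonal projection $\Pi$ is
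\[
\gamma(\Pi)=\min_{a\ne b}\frac{\|\Pi(\mv_a-\mv_b)\|}{2\sigma}.
\]
The error of a labelling $\hat z$ is $\err=\min_\pi n^{-1}|\{i:\hat z_i\ne\pi(z_i)\}|$, where $\pi$ ranges over permutations of the labels. Considering the cases $e\ge1/n$ and $e<1/n$ shows that
\begin{equation}\label{eq:round}
\err\le\tfrac13\exp(-L)\quad\Longrightarrow\quad\err\le e.
\end{equation}

The data matrix is in random access memory. Reading an entry, a real arithmetic operation or square root, a comparison, an array access, and drawing a uniform or Gaussian random number each cost one unit. All time bounds are worst case.

Fix a failure probability $\delta\in(0,1/4]$ and an accuracy $\epsilon\in(0,1/2]$. The algorithms know $k,w,\delta,\epsilon$, but not $\sigma$. The positive constants $C,\kappa$ and those in $O(\cdot)$ depend only on $w,\delta,\epsilon$ (note that $k\le1/w$), and may change from line to line. The symbol $C_0$ denotes a sufficiently large constant of the same kind in a hypothesis. It is chosen last in each proof.

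Besides textbook inequalities, we use the following bound for subspace iteration. Here $\varsigma_j(A)$ is the $j$th largest singular value of $A$, and $\|A\|=\varsigma_1(A)$.

\begin{lemma}[{\cite[Corollary 10.10]{HMT}, with oversampling $k$}]\label{lem:hmt}
Let $k\ge2$ and let $A$ be a real matrix with at least $2k$ rows and $2k$ columns. Let $\Omega$ be a standard Gaussian matrix with $2k$ columns, and let $P$ project onto the orthogonal complement of the range of $(AA^T)^qA\Omega$. Then
\[
\E\|PA\|\le\Big[\Big(1+\sqrt{\tfrac{k}{k-1}}\Big)\varsigma_{k+1}^{2q+1}+\exp(1)\sqrt{\tfrac2k}\Big(\sum_{j>k}\varsigma_j^{2(2q+1)}\Big)^{1/2}\Big]^{1/(2q+1)}.
\]
\end{lemma}
If $A$ has rank at most $h$, where $h\ge4$, and $q=\lceil\ln h\rceil$, the right side is at most $(6\sqrt h)^{1/(2q+1)}\varsigma_{k+1}\le2\varsigma_{k+1}$.

\section{Main Results}\label{sec:main}

We first construct a sparse projection with a prescribed separability and derive its clustering error. We then prove that the resulting running time is optimal, and finally determine the leading constant.

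\subsection{Separability of a sparse projection}

The first theorem finds about $d$ coordinates that keep their proportional share of every mean difference.

\begin{theorem}\label{thm:select}
Let $1\le d\le p$ and $N\ge C_0$ be integers. There is an algorithm that uses at most $N$ points, runs in time $O(p)$, and returns a set $S$ of coordinates with $d\le|S|\le d+C\lceil p/N\rceil$. If $c^2d\ge C_0$, then with probability at least $1-\delta$ every mean difference satisfies
\[
\|\mu_S\|^2\ge(1-\epsilon)\frac dp\|\mu\|^2.
\]
In place of \eqref{eq:subg}, it suffices that every coordinate of every component has variance at most $\sigma^2$.
\end{theorem}

On these coordinates we can afford to learn the projection from the data.

\begin{theorem}\label{thm:proj}
Let $1\le d\le p$ and $N\ge C_0$ be integers. There is an algorithm that uses at most $N$ points, runs in time $O(p+Nd)$, and returns a set $S$ with $|S|\le d+C\lceil p/N\rceil$ and at most $C$ orthonormal vectors supported on $S$. It reads at most $Cp$ entries outside the columns $S$. The projection $\Pi$ onto the span of these vectors has the following properties with probability at least $1-\delta$.
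\begin{enumerate}
\item[(a)] If $d\min\{c^2,Nc^4\}\ge C_0$, then $\gamma(\Pi)^2\ge\kappa d\min\{c^2,Nc^4\}$.
\item[(b)] If $c^2d\ge C_0$ and $Nc^2\ge C_0$, then $\gamma(\Pi)^2\ge(1-\epsilon)c^2d$.
\end{enumerate}
\end{theorem}

In case (b), separability $\gamma$ costs about $\gamma^2/c^2$ coordinates per point, to be compared with the $1/(2Q(\gamma/c))$ dense projections of \cite{KJS}. For $k=2$ the projection can be taken one-dimensional (Remark~\ref{rem:1d}). The next theorem converts separability into clustering error. Its algorithm needs only a budget $d$, and does not know $c$.

\begin{theorem}\label{thm:upper}
Let $1\le d\le p$ and $n\ge C_0$. Algorithm~\ref{alg} runs in time $O(p+nd)$ and has the following properties with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $dI\ge C_0$, then $\err\le\exp(-\kappa dI)$.
\item[(b)] If $c^2d\ge C_0$ and $nc^2\ge C_0$, then $\err\le\exp(-(1-\epsilon)c^2d/2)$.
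\end{enumerate}
\end{theorem}

At $d=p$, part (b) attains the exponent of the Bayes error $Q(c\sqrt p)$ of two equally weighted spherical clouds. Part (a) attains the minimax exponent of \cite{Nda} up to a constant factor; we do not recover the sharp constant of \cite{Nda} when $nc^2$ is bounded.

\subsection{The optimal running time}

The lower bound counts only the entries that are read. It holds even when the weights, the covariances and $c$ are known.

\begin{theorem}\label{thm:lower}
Let $e\ge0$ and $e+1/n\le1/100$. Consider a randomized algorithm that adaptively reads at most $T$ entries. Suppose that $\P(\err\le e)\ge1-\delta$ for every mixture $\frac12\Nc(\theta,\Id)+\frac12\Nc(-\theta,\Id)$ with $\|\theta\|=c\sqrt p$. Then, for an absolute constant $\kappa_0>0$,
\begin{align}
T&\ge\max\{n/2,\ p/2,\ \kappa_0\,nL/I\},\label{eq:low1}\\
T&\ge\frac{n}{2c^2}\big((1-\delta)(1-e)L-\ln2\big).\label{eq:low2}
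\end{align}
If the positions read do not depend on the data, then $T\ge np/4$.
\end{theorem}

The last statement shows that adaptivity is necessary for any sublinear running time. Together, the two bounds give the main conclusion of the paper.

\begin{corollary}\label{cor:main}
Let $c$ and $e\ge0$ be given, with $e+1/n\le1/100$, $n\ge C_0$ and $pI\ge C_0L$. Then error at most $e$ can be achieved with probability at least $1-\delta$ in time
\[
O\Big(n+p+\Big(\frac n{c^2}+\frac1{c^4}\Big)L\Big).
\]
For mixtures of two Gaussians this running time is optimal up to a constant factor.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper}(a) with $d=\lceil C_0L/I\rceil\le p$. For large $C_0$ we have $\exp(-\kappa dI)\le\exp(-L)/3$, so \eqref{eq:round} applies. The time is $O(p+n+nL/I)$, and $n/I=\max\{n/c^2,1/c^4\}$. Optimality is \eqref{eq:low1}.
\end{proof}

\subsection{The leading constant}

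Theorem~\ref{thm:upper}(b) uses about $2L/c^2$ coordinates per point, which is four times the bound \eqref{eq:low2}. This is the familiar gap between fixed-sample and sequential tests \cite{Wald}. It is closed by taking a second look at the doubtful points only.

\begin{theorem}\label{thm:sharp}
Let $c$ and $e\ge0$ be given, with $L\ge C_0$, $nc^2\ge C_0$ and $c^2p\ge(2+\epsilon)L$. There is an algorithm that runs in time $O(n+p+nL/c^2)$, reads at most
\[
(1+\epsilon)\frac{nL}{2c^2}+C(n+p)
\]
entries, and achieves $\err\le e$ with probability at least $1-\delta$.
\end{theorem}

\begin{corollary}
Consider mixtures of two Gaussians with $w$ fixed. Suppose that $L\to\infty$, $nc^2\to\infty$, $\liminf c^2p/L>2$ and $n+p=o(nL/c^2)$. Then $(1+o(1))\,nL/(2c^2)$ entries are necessary and sufficient to achieve $\err\le e$ with probability tending to one.
\end{corollary}
\begin{proof}
For sufficiency, let $\epsilon$ and $\delta$ tend to zero slowly enough in Theorem~\ref{thm:sharp}. Necessity follows from \eqref{eq:low2}, since $L\to\infty$ forces $e\to0$.
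\end{proof}

\section{Generalization to Arbitrary Distributions}\label{sec:gen}

Theorem~\ref{thm:select} needs only variances. As a result, for fixed $c$ and $e$ the running time $O(n+p)$ holds without any tail assumption.

\begin{theorem}\label{thm:heavy}
Let the components be arbitrary distributions with covariance matrices at most $\sigma^2\Id$ and means satisfying \eqref{eq:sep}. Let $e\in(0,1)$ and suppose that $D=\lceil C_0/(c^2e)\rceil\le p$. There is a constant $C_D$, depending only on $D,w,\delta$, such that for $n\ge C_D$ error at most $e$ can be achieved with probability at least $1-\delta$ in time $C_D(n+p)$.
\end{theorem}

We make no claim of optimality for the dependence on $c$ and $e$ in this theorem.

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg} learns one projection from each half of the sample and uses it to label the other half. A constant number of points, the \emph{anchors}, supply one representative of each cloud, so that the two halves are labelled consistently. The subroutines are specified in full in Appendix~\ref{sec:proofs}.

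\begin{algorithm}[h]
\KwData{the $n\times p$ matrix, a budget $d\le p$}
\KwResult{labels $\hat z_1,\dots,\hat z_n$}
Set aside $O(1)$ anchors and split the other points into two halves\;
\For{each half}{
Search for coordinates on which two means are far apart (Lemmas~\ref{lem:elim} and~\ref{lem:cover})\;
Add $\max\{d,\lceil p/N\rceil\}$ random coordinates, where $N$ is the size of the half, to obtain $S$\;
Compute a projection of constant rank from the columns $S$ (Lemma~\ref{lem:sub})\;
}
Choose $k$ representatives among the anchors by farthest-first traversal under the first projection\;
Give each point the label of its nearest representative, under a projection not trained on that point\;
\caption{SparseCluster}\label{alg}
\end{algorithm}

Several ingredients are borrowed. Lemma~\ref{lem:elim} is median elimination \cite{EMM} applied to quantiles, a criterion studied for bandits in \cite{SBWH}. Elimination was used to find a feature for clustering in \cite{GTV}. The spectral step combines random rounding of the entries \cite{AM} with multiplication by table lookup \cite{ADKF,LZ}, which saves a logarithmic factor; see \cite{BZD,CY} for other uses of these devices in clustering. It uses an off-diagonal block of the Gram matrix, in the spirit of diagonal deletion \cite{Nda}. Farthest-first traversal \cite{Gon} was applied to mixtures in \cite{DS}. The lower bound combines the change of measure argument for bandits \cite{KCG} with the idea of randomizing the means and revealing all labels but one \cite{GV,Nda}.

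\appendices

\section{Sample complexity}

The hypotheses $n\ge C_0$ and $pI\ge C_0L$ of Corollary~\ref{cor:main} can be written as
\[
c^2p\ge C_0L,\qquad n\ge C_0\max\Big\{1,\frac{L}{c^4p}\Big\}.
\]
For fixed $c$ and $e>0$, the required sample size therefore does not grow with $p$, as in \cite{KJS}. Conversely, taking $T=np$ in \eqref{eq:low1} shows that error $e$ is unattainable when $pI<\kappa_0L$, in agreement with \cite{Nda}. Thus the optimal running time costs only a constant factor in separation and in sample size.

\section{Proofs}\label{sec:proofs}

In the lemmas, $\eta\in(0,1)$ is a failure probability on which the constants may also depend. It is always set to a function of $w,\delta,\epsilon$.

\subsection{Proof of Theorem~\ref{thm:select}}

\begin{lemma}\label{lem:elim}
Let $Y=(Y_j)_{j\in J}$ be a random vector and let $\rho\in(0,1/4]$. There is a procedure that uses $O(\ln^6(2|J|))$ independent copies of $Y$, inspects $O(|J|)$ of their entries, runs in time $O(|J|)$, and returns $\hat\jmath\in J$ and $\hat h\in\R$. The constants depend only on $\rho,\eta$. For each fixed $h$ with $\max_j\P(Y_j\ge h)\ge4\rho$, with probability at least $1-\eta$,
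\[
\hat h\ge h\qquad\text{and}\qquad\P(Y_{\hat\jmath}\ge\hat h)\ge\rho,
\]
where the last probability is over a fresh copy of $Y$. The procedure does not know $h$.
\end{lemma}
\begin{proof}
For $r\ge1$ put
\[
\rho_r=3\rho+\frac\rho r,\qquad \alpha_r=\frac{\rho_r-\rho_{r+1}}2,\qquad\eta_r=\eta2^{-r-3},\qquad t_r=\lceil\alpha_r^{-2}\ln(1/\eta_r)\rceil.
\]
Start with $J_1=J$. While $|J_r|>1$, draw $t_r$ fresh copies. Give each $j\in J_r$ as its score the $\lceil(\rho_r-\alpha_r)t_r\rceil$th largest of its observed values. Let $J_{r+1}$ consist of the $\lceil|J_r|/2\rceil$ indices with the highest scores. There are $\lceil\log_2|J|\rceil$ rounds, in which $t_r=O(r^5)$ and $|J_r|\le4|J|2^{-r}$. With linear-time selection this gives the stated costs.

Let $f_j=\P(Y_j\ge h)$. Condition on the first $r-1$ rounds, and suppose that some $j^*\in J_r$ has $f_{j^*}\ge\rho_r$. This holds for $r=1$. A score is at least $h$ exactly when the empirical frequency of $\{Y_j\ge h\}$ is at least $\rho_r-\alpha_r=\rho_{r+1}+\alpha_r$. Call $j\in J_r$ an \emph{impostor} if $f_j<\rho_{r+1}$ and its score is at least $h$. By Hoeffding's inequality, $j^*$ scores below $h$ with probability at most $\eta_r$, and each $j$ is an impostor with probability at most $\eta_r$. By Markov's inequality, with probability at least $1-3\eta_r$ the index $j^*$ scores at least $h$ and there are fewer than $|J_r|/2$ impostors. On this event, either $j^*$ is kept, or all kept indices score at least $h$ and one of them is not an impostor. In both cases some $j\in J_{r+1}$ has $f_j\ge\rho_{r+1}$. Hence the last survivor $\hat\jmath$ satisfies $f_{\hat\jmath}\ge3\rho$ with probability at least $1-\eta/2$.

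Finally draw $t=\lceil\rho^{-2}\ln(4/\eta)\rceil$ fresh values of $Y_{\hat\jmath}$, and let $\hat h$ be the $\lceil2\rho t\rceil$th largest. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-2\exp(-2t\rho^2)\ge1-\eta/2$, the empirical frequency of $\{Y_{\hat\jmath}\ge x\}$ is within $\rho$ of its probability for all $x$. Taking $x=h$ and $x=\hat h$ gives the two conclusions.
\end{proof}

The next lemma removes the need for labels. It considers differences of two random points, and repeatedly selects a coordinate that is large on a constant fraction of the differences not yet accounted for.

\begin{lemma}\label{lem:cover}
Let $K=\lceil8/w^2\rceil$. Let $J$ be a nonempty set of coordinates, each with variance at most $\sigma^2$ in each component. There is a procedure that uses $O(\ln^6(2|J|))$ points, runs in time $O(|J|)$, and returns $j_1,\dots,j_K\in J$. For each fixed mean difference $\mu$ with $M=\max_{j\in J}|\mu_j|\ge8\sigma\sqrt K$, we have $\max_\ell|\mu_{j_\ell}|\ge M/4$ with probability at least $1-\eta$.
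\end{lemma}
\begin{proof}
Let $V=X-X'$ be the difference of two independent points. Put $\rho=1/K$ and $\Uc_0=\R^J$. In round $\ell=1,\dots,K$, apply Lemma~\ref{lem:elim}, with fresh points and failure probability $\eta/K$, to
\[
Y_j=|V_j|\,\mathbf 1\{V\in\Uc_{\ell-1}\},\qquad j\in J.
\]
Call the output $(j_\ell,h_\ell)$ and set $\Uc_\ell=\Uc_{\ell-1}\cap\{v:|v_{j_\ell}|<h_\ell\}$. Evaluating one $Y_j$ takes $O(K)$ operations, so the costs are as stated.

Let $\mu=\mv_a-\mv_b$, let $|\mu_{j^*}|=M$, and put $h=M/2$. Call round $\ell$ \emph{active} if
\[
\P(|V_{j^*}|\ge h,\ V\in\Uc_{\ell-1})\ge4\rho.
\]
Whether this holds is determined by the earlier rounds. So with probability at least $1-\eta$, the conclusion of Lemma~\ref{lem:elim} holds in every active round; assume this event. Each active round then has $h_\ell\ge h>0$ and $\P(V\in\Uc_\ell)\le\P(V\in\Uc_{\ell-1})-\rho$. If the first $K-1$ rounds are active, then $\P(V\in\Uc_{K-1})\le\rho$ and round $K$ is inactive. Hence there is a first inactive round $\ell\le K$.

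Suppose that $|\mu_{j_i}|<M/4$ for all $i<\ell$. With probability at least $w^2$, the points $X,X'$ have labels $a,b$. Given these labels, Chebyshev's inequality gives
\[
\P(|V_j-\mu_j|\ge M/4)\le32\sigma^2/M^2\le1/(2K)
\]
for each $j$. So with conditional probability at least $1/2$, no such deviation occurs at $j^*,j_1,\dots,j_{\ell-1}$. In that case $|V_{j^*}|\ge h$, and $|V_{j_i}|<h\le h_i$ for all $i<\ell$, so that $V\in\Uc_{\ell-1}$. As $w^2/2\ge4\rho$, round $\ell$ is active, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Put $\alpha=\epsilon^2\delta/k^2$ and $r=\lceil16/\alpha\rceil$. Split the coordinates into $\lceil p/N\rceil$ blocks of size at most $N$. Start with $H=\emptyset$ and make $r$ passes. In each pass, run Lemma~\ref{lem:cover} with $\eta=\delta/(k^2r)$ on the part of each block outside $H$, if it is nonempty, and add the outputs to $H$. Different passes use different points, and within a pass all blocks use the same points. Return $S=H\cup S_0$, where $S_0$ is an independent uniformly random set of $d$ coordinates. This takes time $O(p)$, uses $O(\ln^6(2N))\le N$ points, and gives $|H|\le rK\lceil p/N\rceil$.

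Fix a mean difference $\mu$ and put $t=(d/p)\|\mu\|^2\ge4c^2d\sigma^2$. Call $j$ \emph{heavy} if $\mu_j^2>\alpha t$, and \emph{light} otherwise. For large $C_0$ we have $\alpha t\ge64K\sigma^2$. If a heavy coordinate lies outside $H$ at the start of a pass, apply Lemma~\ref{lem:cover} to its block. With conditional probability at least $1-\eta$, the pass increases $\|\mu_H\|^2$ by at least $\alpha t/16$. Thus, with probability at least $1-\delta/k^2$, at the end either $\|\mu_H\|^2\ge t$ or $H$ contains every heavy coordinate.

Let $W$ be the sum of $\mu_j^2$ over the light $j\in S_0$. The events $\{j\in S_0\}$ are negatively correlated, so
\[
\operatorname{var}W\le\frac dp\sum_{j\text{ light}}\mu_j^4\le\alpha t^2.
\]
Therefore $W\ge\E W-\epsilon t$ with probability at least $1-\delta/k^2$. If in addition $H$ contains every heavy coordinate, then
\[
\|\mu_S\|^2\ge\sum_{j\text{ heavy}}\mu_j^2+\frac dp\sum_{j\text{ light}}\mu_j^2-\epsilon t\ge(1-\epsilon)t.
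\]
A union bound over the $\binom k2$ pairs finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:proj}}

We need the following form of the table lookup method of \cite{ADKF,LZ}.

\begin{lemma}\label{lem:table}
Let $Z$ be a $\nu\times s$ integer matrix with $\sum|Z_{ij}|\le2\nu s$, and let $h=\min\{\nu,s\}\ge2$. After $O(\nu s)$ preprocessing, the product of $Z$ or $Z^T$ with any real vector can be computed in time $O(\nu s/\ln h)$.
\end{lemma}
\begin{proof}
Let $\lambda=\max\{1,\lfloor\frac16\log_2h\rfloor\}$. A \emph{word} is a vector in $\mathbb Z^\lambda$ of $\ell_1$ norm at most $\lambda$. Writing each entry as a sign bit, a unary absolute value and a separator encodes a word in $3\lambda$ bits. Cut the columns into groups of $\lambda$, padding with zeros. The segment $y$ of a row in a group is a sum of at most $1+\|y\|_1/\lambda$ words. Store their codes. There are $O(\nu s/\lambda)$ words in all, and each is found in time $O(\lambda)$.

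Given $x$, tabulate for each group the inner products of all words with the corresponding segment of $x$. This takes time $O(s8^\lambda)=O(s\sqrt h)=O(\nu s/\ln h)$. Then $Zx$ is obtained with one lookup and one addition per stored word. Treat $Z^T$ in the same way.
\end{proof}

We also use a standard estimate. Suppose that $\Xi$ has $\nu$ independent rows satisfying \eqref{eq:subg}, and that $H$ is a fixed matrix of rank at most $r$. Then
\begin{equation}\label{eq:net}
\E\|\Xi H\|\le5\sigma\sqrt{\nu+r}\,\|H\|.
\end{equation}
Indeed, take $\frac14$-nets of the unit spheres of $\R^\nu$ and of the range of $H$. Then $\|\Xi H\|\le2\|H\|\max x^T\Xi u$, where the maximum is over at most $9^{\nu+r}$ pairs. Each $x^T\Xi u$ is $\sigma$-sub-Gaussian, so the expected maximum is at most $\sigma\sqrt{2(\nu+r)\ln9}$.

\begin{lemma}\label{lem:sub}
Consider $N\ge C_0$ points from a mixture in $\R^s$ that satisfies \eqref{eq:subg}, with no separation assumed. Put $\Lambda=\sqrt{1+s/N}$. In time $O(Ns)$ one can compute an orthonormal basis for the range of a projection $\Pi$ of rank at most $C$ such that, with probability at least $1-\eta$, every mean difference satisfies
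\[
\|\mu-\Pi\mu\|^2\le C\sigma\Lambda\min\{\sigma\Lambda,\ \sigma+\|\Pi\mu\|\}.
\]
\end{lemma}
\begin{proof}
If $s<2k$, take $\Pi=\Id$. Otherwise form three disjoint batches of $\nu=\lfloor N/4\rfloor\ge2k$ points, and reserve a constant number of further points. Write batch $t$ as the $\nu\times s$ matrix $M_t+\Xi_t$, where the rows of $M_t$ are means. The proof uses a bounded number of events. Each has probability as close to one as we wish when its constant is large, so we may assume that they all hold. In particular, by Chernoff's bound, each mean occurs at least $w\nu/2$ times in each $M_t$. Hence for every matrix $H$ and every $a$,
\begin{equation}\label{eq:rows}
\|M_tH\|\ge\sqrt{w\nu/2}\,\|H^T\mv_a\|.
\end{equation}

\emph{Step 1: rounding.} Let $U_0$ be the span of the reserved points, and let $P_0$ project onto $U_0^\perp$. The reserved points include every label, and by Markov's inequality their noise vectors have norm at most $C\sigma\sqrt s$. So $\|P_0\mv_a\|\le C\sigma\sqrt s$ for all $a$. By Markov's inequality again,
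\[
\tau_t:=\|(M_t+\Xi_t)P_0\|_F/\sqrt{\nu s}\le C\sigma.
\]
Round each entry of $(M_t+\Xi_t)P_0$, independently and without bias, to one of the two neighbouring multiples of $\tau_t$. Call the result $Y_t$; it is zero if $\tau_t=0$. By the Cauchy--Schwarz inequality, the entries of $Y_t/\tau_t$ have absolute sum at most $2\nu s$. So Lemma~\ref{lem:table} applies, and the rounding can be done by repeated subtraction in time $O(\nu s)$.

Write $Y_t=M_tP_0+E_t$, where $E_t$ is $\Xi_tP_0$ plus the rounding error. Given the data, the rounding errors are independent, centered and bounded by $\tau_t$. Let $H$ be a matrix of rank at most $r$ that is a function of the reserved points and of other randomness independent of batch $t$ and its rounding. Applying \eqref{eq:net} and Markov's inequality to both parts of $E_t$ gives
\begin{equation}\label{eq:noise}
\|E_tH\|\le C\sigma\sqrt{\nu+r}\,\|H\|.
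\end{equation}
In particular, $\|E_t\|\le C\sigma\sqrt\nu\Lambda$.

\emph{Step 2: removing the large parts of the means.} Since $M_1P_0$ has rank at most $k$, we have $\varsigma_{k+1}(Y_1)\le\|E_1\|$. Lemma~\ref{lem:hmt} applied to $Y_1^T$ gives a subspace $V_1\subseteq\R^s$ of dimension at most $2k$. Let $P_1$ project onto $(U_0+V_1)^\perp$. Then $P_0P_1=P_1$ and $\|Y_1P_1\|\le C\|E_1\|$. Hence $\|M_1P_1\|\le C\sigma\sqrt\nu\Lambda$, and \eqref{eq:rows} gives
\begin{equation}\label{eq:defl}
\|P_1\mv_a\|\le C\sigma\Lambda\qquad\text{for all }a.
\end{equation}

\emph{Step 3: the cross Gram matrix.} Put $B=Y_2P_1=M_2P_1+E_2P_1$. By \eqref{eq:defl}, $\|B\|\le C\sigma\sqrt\nu\Lambda$. Consider
\[
G=Y_3B^T=M_3B^T+E_3B^T.
\]
The matrix $B^T$ has rank at most $\nu$ and does not depend on batch 3. So \eqref{eq:noise} gives
\[
\varsigma_{k+1}(G)\le\|E_3B^T\|\le C\sigma\sqrt\nu\|B\|.
\]
Lemma~\ref{lem:hmt} applied to $G^T$ gives a subspace $V_2\subseteq\R^\nu$ of dimension at most $2k$. If $P_2$ projects onto $V_2^\perp$, then $\|GP_2\|\le C\sigma\sqrt\nu\|B\|$. A bound of the same form follows for $\|M_3B^TP_2\|$, and \eqref{eq:rows} gives
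\begin{equation}\label{eq:cross}
\|P_2B\mv_a\|\le C\sigma\|B\|\qquad\text{for all }a.
\end{equation}
Let $\Pi$ project onto $U_0+V_1+B^TV_2$.

\emph{Step 4: the estimate.} Let $\mu=\mv_a-\mv_b$. The range of $\Pi$ contains $B^TV_2$, so $(\Id-P_2)B\mu=(\Id-P_2)B\Pi\mu$. With \eqref{eq:cross} this gives
\[
\|B\mu\|\le\|B\|(C\sigma+\|\Pi\mu\|)\le C\sigma\sqrt\nu\Lambda(\sigma+\|\Pi\mu\|).
\]
On the other hand, $\langle\mv_a,P_1\mu\rangle-\langle\mv_b,P_1\mu\rangle=\|P_1\mu\|^2$, so one of these inner products has absolute value at least $\|P_1\mu\|^2/2$. Apply \eqref{eq:rows} and \eqref{eq:noise} with $H=P_1\mu$, and use \eqref{eq:defl}:
\[
\|B\mu\|\ge\|M_2P_1\mu\|-\|E_2P_1\mu\|\ge\sqrt{w\nu/8}\,\|P_1\mu\|^2-C\sigma^2\sqrt\nu\Lambda.
\]
Therefore $\|P_1\mu\|^2\le C\sigma\Lambda(\sigma+\|\Pi\mu\|)$. Together with \eqref{eq:defl} and $\|\mu-\Pi\mu\|\le\|P_1\mu\|$, this is the claimed estimate.

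\emph{Running time.} Let $h=\min\{\nu,s\}$. Both $Y_1$ and $G$ have rank at most $h$, so we use $q=\lceil\ln h\rceil$ in Lemma~\ref{lem:hmt}. The matrices $P_0,P_1,B,G$ are never formed. We make $O(\ln h)$ products of a vector with some $Y_t$, $Y_t^T$ or $P_1$, each at cost $O(\nu s/\ln h)$. All other work is $O(\nu s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
Let $d'=\max\{d,\lceil p/N\rceil\}$. Apply Theorem~\ref{thm:select} to half of the points, with parameters $d'$, $\epsilon/2$ and $\delta/2$. It returns $S$ of size $s\le d+C\lceil p/N\rceil\le Cd'$. Apply Lemma~\ref{lem:sub}, with $\eta=\delta/2$, to the columns $S$ of the other half. The total time is $O(p+Ns)=O(p+Nd)$.

For a mean difference $\mu$, put $x=\|\Pi\mu\|/\sigma$. With probability at least $1-\delta$, for all such $\mu$,
\[
4(1-\epsilon/2)c^2d'\le\|\mu_S\|^2/\sigma^2\le x^2+C\Lambda\min\{\Lambda,1+x\},\qquad\Lambda^2\le C(1+d'/N).
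\]
In case (b), $C\Lambda^2\le2\epsilon c^2d'$ for large $C_0$, so $x^2\ge4(1-\epsilon)c^2d$. In case (a), either $x^2\ge c^2d'$ or $C\Lambda(1+x)\ge c^2d'$. Since $c^2d'\ge1$, the second alternative gives
\[
(1+x)^2\ge\kappa\min\{c^4d'^2,\,Nc^4d'\}\ge\kappa d\min\{c^2,Nc^4\}.
\]
For large $C_0$ this forces $x\ge1$, and so $x^2\ge(1+x)^2/4$. As $\gamma(\Pi)$ is the smallest value of $x/2$, both claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Farthest-first traversal starts at any anchor and repeatedly adds the anchor farthest from those already chosen, until $k$ are chosen.

\begin{lemma}\label{lem:anchor}
Suppose that the covariance matrices are at most $\sigma^2\Id$. Take $q=\lceil w^{-1}\ln(k/\eta)\rceil$ anchors, independent of a projection $\Pi$ of rank at most $r$, and put $R=\sqrt{qr/\eta}$. With probability at least $1-2\eta$, the anchors include every label and all satisfy $\|\Pi\xi\|\le R\sigma$.

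On this event, suppose that $\gamma(\Pi)>2R$ and measure distances after projection. Then farthest-first traversal selects one anchor of each label. Moreover, given any representatives consisting of one anchor of each label, the nearest representative has the correct label for every point with $\|\Pi\xi\|<(\gamma(\Pi)-R)\sigma$. This includes the anchors.
\end{lemma}
\begin{proof}
Some label is missing with probability at most $k\exp(-wq)\le\eta$. Since $\E\|\Pi\xi\|^2\le r\sigma^2$, the noise bound fails with probability at most $\eta$. Write $\gamma=\gamma(\Pi)$. Anchors with equal labels are within distance $2R\sigma$, and those with different labels are at least $(2\gamma-2R)\sigma>2R\sigma$ apart. So each step of the traversal finds a new label. A point as in the statement is at distance less than $\gamma\sigma$ from its own representative, and more than $\gamma\sigma$ from the others.
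\end{proof}

\begin{remark}\label{rem:1d}
For $k=2$, let $v=\Pi\mu+\zeta$ be the projected difference of the two representatives, so that $\|\zeta\|\le2R\sigma$. Then $\langle v,\mu\rangle/\|v\|\ge\|v\|-\|\zeta\|\ge\|\Pi\mu\|-4R\sigma$. The single direction $v$ therefore has separability at least $\gamma(\Pi)-2R$.
\end{remark}

For a fixed projection of rank $r$, $\beta\in(0,1)$ and $t\ge0$, condition \eqref{eq:subg} implies
\begin{equation}\label{eq:tail}
\P(\|\Pi\xi\|\ge t\sigma)\le\beta^{-r/2}\exp(-(1-\beta)t^2/2).
\end{equation}
To see this, let $u$ be an independent standard Gaussian vector and apply Markov's inequality to
\[
\E\exp\frac{(1-\beta)\|\Pi\xi\|^2}{2\sigma^2}=\E\exp\frac{\sqrt{1-\beta}\,\langle\Pi u,\xi\rangle}{\sigma}\le\E\exp\frac{(1-\beta)\|\Pi u\|^2}2=\beta^{-r/2}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\eta=\delta/8$ and $\beta=\epsilon/8$. Each half has $N\ge n/3$ points. Apply Theorem~\ref{thm:proj} to each half with accuracy $\beta$ and failure probability $\eta$. Labelling a point takes time $O(d+\lceil p/N\rceil)$, so the total time is $O(p+nd)$.

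With probability at least $1-6\eta$, the event of Lemma~\ref{lem:anchor} holds for both projections and both have separability at least $g$. Here $g^2=\kappa dI$ in case (a), and $g^2=(1-\beta)c^2d$ in case (b). For large $C_0$ we have $R\le\beta g$. The anchors are then labelled correctly, and any other point is labelled correctly unless $\|\Pi\xi\|\ge(1-\beta)g\sigma$ for the projection $\Pi$ applied to it. That projection is independent of the point. By \eqref{eq:tail} and Markov's inequality, outside a further event of probability $\eta$,
\[
\err\le C\exp(-(1-\beta)^3g^2/2).
\]
Since $(1-\beta)^4\ge1-\epsilon/2$, for large $C_0$ the factor $C$ can be absorbed into the exponent in both cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Write $X_{ij}=z_i\theta_j+\xi_{ij}$, with $z$ uniform on $\{\pm1\}^n$ and $\xi_{ij}$ independent standard normal. We may assume that no entry is read twice. The \emph{transcript} consists of the random seed and the successive positions and values read. The guarantee on the error continues to hold when $\theta$ is random.

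\emph{Step 1: concentrated means.} Let $\theta$ equal $c\sqrt p$ at a uniformly random coordinate $J$, and zero elsewhere. Given $J$ and the transcript, the labels of the rows not read in column $J$ are independent and uniform. If there are at least $n/2$ such rows, Hoeffding's inequality bounds the conditional probability of $\err\le1/100$ by $2\exp(-0.23n)<1/4$, as $n\ge100$. Hence, with probability at least $1/2$, more than $n/2$ entries of column $J$ are read. This gives $T\ge n/2$.

Until it first touches column $J$, the algorithm behaves as it does on the matrix $(\xi_{ij})$. That run is independent of $J$ and touches at most $T$ columns. So $T/p\ge1/2$. If the positions do not depend on the data, the expected number of reads in column $J$ is at most $T/p$, and it is at least $n/4$. So in that case $T\ge np/4$.

\emph{Step 2: the information required.} From now on let the $\theta_j$ be independent and uniform on $\{\pm c\}$. Let $\mathsf P_z$ be the law of the transcript given $z$, and let $z^i$ be $z$ with its $i$th sign reversed. Put
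\[
\mathcal K=\frac1n\,\E_z\sum_{i=1}^n\KL(\mathsf P_z\,\|\,\mathsf P_{z^i}).
\]
Draw $i$ and $z$ independently and uniformly. Then draw the transcript from $\mathsf P_z$ under a law $\mathbb P$, and from $\mathsf P_{z^i}$ under a law $\mathbb Q$. Thus $\KL(\mathbb P\|\mathbb Q)=\mathcal K$. Let $F$ be the event that one of $\pm\hat z$ differs from $z$ in at most $en$ places and agrees with $z$ at $i$. Then $\mathbb P(F)\ge(1-\delta)(1-e)$.

Under $\mathbb Q$, the index $i$ is independent of the pair formed by $z^i$ and the transcript. On $F$, one of $\pm\hat z$ differs from $z^i$ in at most $en+1$ places, and $i$ is one of these places. Since $en+1<n/2$, at most one of the two signs is that close to $z^i$. So $\mathbb Q(F)\le e+1/n$. The data processing inequality gives
\begin{equation}\label{eq:need}
\mathcal K\ge\mathbb P(F)\ln\frac1{\mathbb Q(F)}-\ln2\ge(1-\delta)(1-e)L-\ln2\ge L/2,
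\end{equation}
where the last step uses $L\ge\ln100$.

\emph{Step 3: the information available when $\theta$ is known.} Fix $z$ and $\theta$. In the chain rule for the divergence between the labels $z$ and $z^i$, a read in row $i$ contributes $\KL(\Nc(c,1)\|\Nc(-c,1))=2c^2$, and any other read contributes zero. Summing over $i$, and averaging over $\theta$ by convexity, gives $n\mathcal K\le2c^2T$. With \eqref{eq:need} this proves \eqref{eq:low2}. It also proves \eqref{eq:low1} when $nc^2\ge1$.

\emph{Step 4: the information available when $nc^2<1$.} For $t\in[-1,1]$ let $G_t=\frac{1+t}2\Nc(c,1)+\frac{1-t}2\Nc(-c,1)$. Its density is $\phi(y)\exp(-c^2/2)(\cosh cy+t\sinh cy)$, where $\phi$ is the standard normal density. We have $\cosh x+t\sinh x\ge\exp(-|x|)$, $|\sinh x|\le|x|\exp|x|$ and $c\le1$. Bounding $\KL$ by the $\chi^2$ divergence therefore gives
\begin{equation}\label{eq:chi}
\KL(G_t\|G_{t'})\le Ac^2(t-t')^2,\qquad A=\int y^2\exp(3|y|)\phi(y)\,dy.
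\end{equation}

Fix $z$ and put $Y_{ij}=z_iX_{ij}$. Suppose that the next entry to be read is $(l,j)$. Let $\mathcal R$ be the set of rows already read in column $j$, and put $U=\sum_{i\in\mathcal R}Y_{ij}$. Each position is a function of the seed and the earlier values. So, given the labels, the posterior law of $\theta$ is a product over the columns. Under $\mathsf P_z$, the conditional law of $Y_{lj}$ is thus $G_t$ with $t=\tanh(cU)$. Under $\mathsf P_{z^i}$, the conditional law of the same variable is $G_{t'}$, where
\[
t'=\begin{cases}-t,&i=l,\\ \tanh(cU-2cY_{ij}),&i\in\mathcal R,\\ t,&\text{otherwise.}\end{cases}
\]
Since $\tanh$ is $1$-Lipschitz, the chain rule and \eqref{eq:chi} give
\begin{equation}\label{eq:chain}
\sum_i\KL(\mathsf P_z\|\mathsf P_{z^i})\le4Ac^4\,\E\sum_{\text{reads}}\Big(U^2+\sum_{i\in\mathcal R}Y_{ij}^2\Big),
\end{equation}
where the expectation is taken with labels $z$.

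Let $T_j\le n$ be the final number of reads in column $j$. Given $\theta$, the process $W=U-|\mathcal R|\theta_j$ for this column is a martingale, whose increment is standard normal when column $j$ is read and zero otherwise. By Doob's inequality, $\E\max W^2\le4\E T_j$. Also $U^2\le2n^2c^2+2W^2\le2n+2W^2$. Summing over the reads in column $j$, we obtain
\[
\E\sum U^2\le2n\E T_j+2n\E\max W^2\le10n\E T_j.
\]
The final value of $\sum_{i\in\mathcal R}Y_{ij}^2$ has expectation $(1+c^2)\E T_j$. So the second term in \eqref{eq:chain}, summed over the reads in column $j$, has expectation at most $2n\E T_j$. Summing over $j$ gives $n\mathcal K\le48A\,nc^4T$. By \eqref{eq:need}, $T\ge L/(96Ac^4)$, which completes the proof of \eqref{eq:low1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Put $\beta=\epsilon/200$, $\eta=\delta/12$, and
\[
d_1=\Big\lceil\frac{(1+\epsilon/2)L}{2c^2}\Big\rceil,\qquad d_2=d_3=\Big\lceil\frac{(2+\epsilon)L}{c^2}\Big\rceil\le p.
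\]
Note that $n\ge\exp(L)$ is large. Set aside the anchors and three disjoint training sets of $\lfloor\beta n\rfloor$ points. Apply Theorem~\ref{thm:proj}(b) to training set $t$, with budget $d_t$, accuracy $\beta$ and failure probability $\eta$. This gives $S_t$ and $\Pi_t$. Choose the representatives using $\Pi_2$. Label the second training set by the nearest representative under $\Pi_3$. Label the other training points and the anchors in the same way under $\Pi_2$.

Let $\Delta$ be the smallest distance between two representatives under $\Pi_1$. A remaining point is \emph{accepted} if, under $\Pi_1$, it lies within $\beta\Delta$ of a representative, and it then receives that label. Otherwise it is \emph{deferred} and labelled under $\Pi_2$. If more than $\beta n$ points are deferred, the algorithm stops with an arbitrary output.

Apart from $Cp$ entries, and the columns $S_1$, we read only the columns $S_2\cup S_3$ of at most $4\beta n$ training points and anchors, and the columns $S_2$ of at most $\beta n$ deferred points. Since $|S_t|\le d_t+C(1+p/n)$, the total is at most
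\[
nd_1+9\beta nd_2+C(n+p)\le(1+\epsilon/2+54\beta)\frac{nL}{2c^2}+C(n+p).
\]
This proves the bound on the number of entries, as $54\beta\le\epsilon/2$. The time is $O(p+nd_2)$.

With probability at least $1-9\eta$, the conclusion of Theorem~\ref{thm:proj}(b) and the event of Lemma~\ref{lem:anchor} hold for all three projections. Put $\gamma=\gamma(\Pi_1)$, so that $2\gamma^2\ge(1-\beta)(1+\epsilon/2)L$. For large $C_0$ we have $R\le\beta\gamma/2$, and hence $|\Delta-2\gamma\sigma|\le\beta\gamma\sigma$.

A deferred point has $\|\Pi_1\xi\|\ge\beta\Delta-R\sigma\ge\beta\gamma\sigma$. For a point independent of $\Pi_1$ this has probability at most $C/L\le\beta\eta$. So the algorithm stops early with additional probability at most $\eta$.

A point accepted with a wrong label has
\[
\|\Pi_1\xi\|\ge(2\gamma-R)\sigma-\beta\Delta\ge2(1-2\beta)\gamma\sigma.
\]
By \eqref{eq:tail}, this has probability at most
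\[
C\exp\big(-(1-\beta)^2(1-2\beta)^2(1+\epsilon/2)L\big)\le C\exp(-(1+\epsilon/4)L).
\]
Finally, let $g^2=(1-\beta)(2+\epsilon)L$. For large $C_0$ we have $R\le\beta g$, so a point mislabelled under $\Pi_t$, $t\in\{2,3\}$, has $\|\Pi_t\xi\|\ge(1-\beta)g\sigma$. For a point outside training set $t$, this inequality has probability at most
\[
C\exp\big(-(1-\beta)^4(1+\epsilon/2)L\big)\le C\exp(-(1+\epsilon/4)L).
\]
No conditioning on deferral is involved here. By Markov's inequality, outside a further event of probability $\eta$ we have $\err\le C\exp(-(1+\epsilon/4)L)\le\exp(-L)/3$. Now apply \eqref{eq:round}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:heavy}}

\begin{proof}
We construct, from $N\ge n/3$ points, a projection $\Pi$ of rank at most $K=\lceil8/w^2\rceil$ whose range is supported on $O(D+p/n)$ coordinates and which satisfies $\gamma(\Pi)^2\ge\kappa c^2D$ with probability at least $1-\delta/8$. The proof of Theorem~\ref{thm:upper} then applies with \eqref{eq:tail} replaced by $\P(\|\Pi\xi\|\ge t\sigma)\le K/t^2$. It gives $\err\le C/(c^2D)\le e$.

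Apply Theorem~\ref{thm:select} to half of the $N$ points, with $d=\max\{D,\lceil p/N\rceil\}$, accuracy $1/2$ and failure probability $\delta/24$. This gives $S$ of size $s$, where $D\le s\le Cd$, with $\|\mu_S\|^2\ge2c^2d\sigma^2$ for every mean difference.

Choose a uniformly random $D$-dimensional subspace $V$ of $\R^S$. The fraction of $\|\mu_S\|^2$ that it captures is distributed as $(u_1^2+\dots+u_D^2)/(u_1^2+\dots+u_s^2)$, with $u$ standard Gaussian. The numerator is below $tD$ with probability at most $(3t)^{D/2}$ for $t<1/3$, and the denominator has mean $s$. Hence, with probability at least $1-\delta/24$, the projection of every mean difference onto $V$ has squared norm at least $\kappa c^2D\sigma^2$.

Let $\mathcal M$ be a $\frac12$-net of the unit sphere of $V$, of size depending only on $D$. For every $x\in V$, some $v\in\mathcal M$ has $\langle v,x\rangle\ge\|x\|/2$. Regard the values $\langle v,X\rangle$, $v\in\mathcal M$, as the coordinates of a new mixture. Each has variance at most $\sigma^2$ in each component. Since $c^2D\ge C_0$, Lemma~\ref{lem:cover} applies to every mean difference. Run it on the unused points with $\eta=\delta/(24k^2)$; there are enough of them because $n\ge C_D$. It returns at most $K$ directions, and the projection onto their span has $\gamma(\Pi)^2\ge\kappa c^2D$.

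The construction takes time at most $O(p)+C_Ds$, and labelling takes time $O(ns)$. After enlarging $C_D$, the total is at most $C_D(n+p)$.
\end{proof}

\end{document}
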